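\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Optimal Key Size of Linear Schemes for Individual Confidential Computing over Non-Uniform Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large a key is needed to mask non-uniform data with a linear code so that an untrusted service provider can compute polynomials on it while learning almost nothing about any $r$ of its $n$ symbols. The code is drawn without knowledge of the data distribution, which is only assumed to have R\'enyi entropy at least $n-\Delta$, of some order $p>1$. For $\Delta\ge2$, leakage at most $1/8$ bit, and failure probability at most $1/4$, we find the optimal key size up to an additive term that depends only on $p$ and is an absolute constant for $p\ge2$. Uniformly random codes attain the bound, and the converse holds for every ensemble of linear codes. The result corrects and sharpens a theorem of Tarnopolsky et al.: the leakage $\epsilon$ costs at most $\frac{p}{p-1}\log_q\frac1\epsilon$ key symbols rather than $p\log_q\frac1\epsilon$, while a Gilbert--Varshamov term missing from their bound is unavoidable.
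\end{abstract}

\section{Introduction}

A user who hands data to a service provider for storage and later computation exposes it to that provider as a whole. Coded computing schemes such as \cite{yu} protect against small coalitions of workers, but not against the administrator who coordinates them. Perfect Subset Privacy \cite{raviv} covers this stronger adversary by requiring the entire encoded data to be independent of every set of $r$ data symbols. Deng, Ramkumar, and Raviv \cite{deng} showed how to compute polynomials under this requirement when the data is uniform. Their user adds a random codeword of a linear code to the data and keeps the $m$ message symbols as a key. The size of this key governs the user's storage, the download cost, and the number of workers.

Tarnopolsky, Deng, Ramkumar, Raviv, and Cohen \cite{icc} carried this scheme over to data $X\in\F_q^n$ with an unknown non-uniform distribution, under the name \emph{Individual Confidential Computing (ICC)}. Their main theorem builds on the smoothing bound of Pathegama and Barg \cite{pb}. For an integer $p\ge2$, it asserts that a random code with
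\begin{equation}\label{eq:old}
m= n-H_p(X)+\max_{|\cR|=r}H_p(X_\cR)+p\log_q(a/\epsilon)+O(p)
\end{equation}
leaks at most $\epsilon$ bits about every $r$-subset $X_\cR$, with probability at least $1-1/a$. No matching lower bound is given there. Moreover, the assertion does not hold for all parameters (see Example~\ref{ex:counter}).

In this work, we settle the key size of this scheme for the class of sources with $H_p(X)\ge n-\Delta$. For $p\ge2$, $\Delta\ge2$, $\epsilon\le1/8$, and $a\ge4$, the optimal key size is within an absolute constant of the smaller of $n$ and
\begin{equation}\label{eq:intro}
\Delta+\log_q\sum_{i=0}^r\binom ni(q-1)^i+\log_q a+\log_q\left(\frac1\epsilon+\frac{\min\{1,r\Delta/n\}}{\epsilon^{p/(p-1)}}\right).
\end{equation}
We prove a similar formula for $1<p<2$, up to a constant depending on $p$. Compared with \eqref{eq:old}, the coefficient of $\log_q a$ drops from $p$ to $1$, and that of $\log_q(1/\epsilon)$ drops from $p$ to at most $p/(p-1)$. The second term of \eqref{eq:intro} is the Gilbert--Varshamov redundancy. For uniform data it can be beaten by algebraic codes \cite{deng}. We show that no ensemble of linear codes beats it by more than a constant once two symbols of entropy may be missing.

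The paper is organized as follows. Sections~\ref{sec:model} and~\ref{sec:metrics} describe the model and the security criterion. Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} states and proves the main results, and the Appendix proves an eigenvalue inequality used there.

\section{Computation System Model}\label{sec:model}

We use the model of \cite{deng,icc}. In the \emph{storage phase}, the user holds $X\in\F_q^n$, draws an independent key $K\sim\mathrm{Unif}(\F_q^m)$, and uploads
\begin{equation}\label{eq:enc}
\tilde X=X+KG,
\end{equation}
where $G\in\F_q^{m\times n}$ is a public matrix generating a code $C$. The user keeps only $K$. The provider's admin distributes functions of $\tilde X$ among the workers.

In the \emph{computation phase}, the user names a polynomial $f$ of total degree at most $d$. From the admin's reply and $K$, the user must recover $f(X)$, even if $S$ workers do not respond. With security parameter $1\le r<n$, this is called an $(n,q,r,d,S)$ scheme.

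The distribution $p_X$ is unknown when $G$ is drawn. We only assume a bound on the R\'enyi entropy $H_p(X)=\frac1{1-p}\log_q\sum_xp_X(x)^p$, where $H_\infty(X)=-\log_q\max_xp_X(x)$. Given $p\in(1,\infty]$ and a real number $\Delta$, we call $X$ \emph{admissible} if $H_p(X)\ge n-\Delta$.

\section{Privacy and Security Metrics}\label{sec:metrics}

Perfect secrecy requires a key with as much entropy as the message \cite{shannon}, so short keys call for weaker guarantees. One approach protects small sets of symbols. It includes symbol secrecy \cite{calmon} and subset privacy \cite{raviv,deng}, both of which reveal a coset of a linear code.

Another approach exploits the entropy of the message. Entropic security \cite{rw,ds1,ds2} limits the advantage in predicting any function of a source with high min-entropy; when a public random code is used, the guarantee is an average over that code. Privacy amplification \cite{bbcm} and secure multiplex coding \cite{hm} bound the average mutual information in terms of \emph{conditional} R\'enyi entropies, and several subsets are then handled by a union bound.

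In ICC, one realization of the code must protect all subsets at once, and we assume only a bound on the unconditional entropy. The following is a quantitative form of \cite[Def.~1]{icc}.

\begin{definition}\label{def:icc}
For a fixed matrix $G$, let $\cL(G,X)=\max_{\cR\in\binom{[n]}r}I(X_\cR;X+KG)$, measured in bits. A distribution of $G$ on $\F_q^{m\times n}$ is an \emph{$(\epsilon,a)$-ICC ensemble} if $\Pr_G[\cL(G,X)>\epsilon]\le1/a$ for every admissible $X$. The least $m$ for which such an ensemble exists is denoted by $m^*$.
\end{definition}

\begin{remark}
Leakage in \cite{icc} is measured in $q$-ary units. A bound of $\epsilon$ bits implies the same bound in those units. Also, $m^*\le n$, since the identity matrix leaks nothing.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

Throughout, $s=p/(p-1)$, with $s=1$ for $p=\infty$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

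\subsection{Smoothing}

For a function on $\F_q^n$, a plain $\E$ denotes its uniform average, and $\|\cdot\|_p$ is the corresponding norm. A \emph{density} is a nonnegative function with average $1$. The density of $X$ is $\rho=q^np_X$, and $X$ is admissible if and only if $\|\rho\|_p\le q^{\Delta/s}$. For $0<w\le1$, define the truncation
\[
\rho_w=\rho\cdot\mathbf 1\{\rho\le q^\Delta w^{1-s}\}.
\]
An admissible source satisfies
\begin{equation}\label{eq:trunc}
\E[\rho-\rho_w]\le w,\qquad \|\rho_w\|_2^2\le q^\Delta w^{-\max\{0,s-2\}},\qquad \E[\rho\ln\rho]\le\Delta\ln q.
\end{equation}
The first bound follows from $\E[\rho\mathbf 1\{\rho>\lambda\}]\le\lambda^{1-p}\E\rho^p$; for $p=\infty$ we simply have $\rho_w=\rho$. The second follows from $H_2\ge H_p$ if $p\ge2$, and from $\E\rho_w^2\le\|\rho_w\|_\infty^{2-p}\E\rho^p$ if $p<2$. The third holds because Shannon entropy is at least $H_p$.

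Fix a nontrivial additive character $\omega$ of $\F_q$ and let $\chi_h(x)=\omega(\langle h,x\rangle)$. Let $B$ be the set of vectors of Hamming weight at most $r$, and
\[
V=|B|=\sum_{i=0}^r\binom ni(q-1)^i .
\]
Let $W_\cR$ be the space of complex functions of $x_\cR$, and let $\Pi_\cR$ be the orthogonal projection onto it, which averages over the other coordinates. The sum $W$ of the spaces $W_\cR$ with $|\cR|=r$ has the orthonormal basis $\{\chi_e:e\in B\}$.

For a weight $g\ge0$ and a space $U$ of functions, define
\[
\beta(h;g,U)=\sup\left\{|\E[g\chi_h\bar u]|^2:\ u\in U,\ \E[g|u|^2]\le1\right\}.
\]
This is the squared norm of the projection of $\chi_h$ onto $U$ in $L^2(g)$, and it increases with $U$. If $(u_i)$ is an orthonormal basis of the image of $U$ in $L^2(g)$, then Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_h\beta(h;g,U)=\sum_i\sum_h|\E[g\chi_h\bar u_i]|^2=\sum_i\E[g^2|u_i|^2]\le\|g\|_\infty\dim U.
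\end{equation}
For $U=W_\cR$ the projection is $\Pi_\cR(g\chi_h)/\Pi_\cR g$, with $0/0=0$. It has modulus at most $1$, and
\begin{equation}\label{eq:betaR}
\beta(h;g,W_\cR)=\E\left[|\Pi_\cR(g\chi_h)|^2/\Pi_\cR g\right].
\end{equation}

We write $Gh$ for the syndrome of $h\in\F_q^n$, so that $C^\perp=\ker G$. Each $h\in C^\perp$ reveals the parity check $\langle h,X\rangle=\langle h,\tilde X\rangle$. If $G$ is uniform and $h_1,\dots,h_k$ are linearly independent, then
\begin{equation}\label{eq:indep}
\Pr[h_1,\dots,h_k\in C^\perp]\le q^{-mk}.
\end{equation}
The same holds for a uniform matrix of rank $m$, and Theorem~\ref{thm:ach} uses no other property of $G$. Finally, put
\[
Z(g,U)=\sum_{h\in C^\perp\setminus\{0\}}\beta(h;g,U).
\]
The next lemma is the collision argument of \cite{bbcm}, in the Fourier form used in \cite{ds2}, applied to each piece of a partition of the source.

\begin{lemma}\label{lem:layers}
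Let $\rho=\sum_jg_j$, where the $g_j\ge0$ are nonzero and have disjoint supports. For every $G$ and $\cR$,
\[
I(X_\cR;\tilde X)\ln2\le\sum_j\E[g_j]\ln\left(1+\frac{Z(g_j,W_\cR)}{\E[g_j]}\right).
\]
\end{lemma}

\begin{proof}
Let $J$ be the index of the piece whose support contains $X$. We have $I(X_\cR;\tilde X)\le I(X_\cR,J;\tilde X)$, which is at most the mean KL-divergence of the law of $\tilde X$ given $(X_\cR,J)$ from the uniform law. By Jensen's inequality and Parseval's identity, a law $P$ has divergence at most $\ln\sum_h|\E_P\chi_h|^2$ nats from uniform. Adding $KG$ cancels the Fourier coefficients outside $C^\perp$ and preserves the rest. The divergence is therefore at most
\[
\ln\Big(1+\sum_{h\in C^\perp\setminus\{0\}}\big|\E_X[\chi_h(X)\mid X_\cR,J]\big|^2\Big).
\]
By \eqref{eq:betaR}, the mean of the inner sum given $J=j$ is $Z(g_j,W_\cR)/\E[g_j]$. Concavity of the logarithm completes the proof.
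\end{proof}

\subsection{Code-Based Polynomial Computation Scheme}\label{sec:scheme}

We recall the scheme of \cite{deng}, for $d<m(q-1)$. Let $\mathcal T$ be a multiset of points of $\F_q^m$ that contains an information set of the Reed--Muller code $RM_q(d,m)$ after any $S$ deletions. The worker indexed by $T\in\mathcal T$ stores $\tilde X-TG$ and returns $f(\tilde X-TG)$. The map $T\mapsto f(\tilde X-TG)$ is a polynomial of degree at most $d$, so the responses determine it. The admin forwards its values on an information set, and the user evaluates it at $K$ to obtain $f(X)$.

Decoding is thus exact for every $G$ and every $X$. The download cost is $\dim RM_q(d,m)$, so a shorter key also gives a smaller download.

\section{Main Results}\label{sec:main}

In this section, we give a leakage theorem for random codes and a matching converse. Let $q$ be a prime power, $1\le r<n$, $p\in(1,\infty]$, $2\le\Delta\le n$, $0<\epsilon\le1/8$, and $a>1$. Define
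\[
\theta=\min\left\{1,\frac{r\Delta}n\right\},\qquad
\Gamma=\epsilon^{-\max\{1,s/2\}}+\theta\epsilon^{-s},\qquad
m_0=\Delta+\log_q(aV\Gamma).
\]

\begin{theorem}\label{thm:ach}
There is an absolute constant $c$ with the following property. Let $H_p(X)\ge n-\Delta$, and let $G\in\F_q^{m\times n}$ be uniformly random. If
\[
m\ge m_0+cs^2,
\]
then with probability at least $1-1/a$ the encoding \eqref{eq:enc} satisfies $I(X_\cR;\tilde X)\le\epsilon$ for all $\cR\in\binom{[n]}r$ simultaneously. The user decodes $f(X)$ without error by the scheme of Section~\ref{sec:scheme}.
\end{theorem}

\begin{theorem}\label{thm:conv}
There is an absolute constant $c$ such that, for $a\ge4$, every $(\epsilon,a)$-ICC ensemble satisfies
\[
m\ge\min\{n-10,\ m_0-cs^2\}.
\]
Together with Theorem~\ref{thm:ach}, this gives $|m^*-\min\{n,m_0\}|=O(s^2)$.
\end{theorem}

Theorem~\ref{thm:ach} is proved in Sections~\ref{sec:single} and~\ref{sec:mi}, and Theorem~\ref{thm:conv} in Section~\ref{sec:conv}. For $p\ge2$ we have $s\le2$, and we obtain \eqref{eq:intro}. The two terms of $\Gamma$ reflect two ways of leaking. In the first, a parity check is weakly correlated with a few data symbols. In the second, a few data symbols reveal that a rare event has occurred, and on that event they determine a parity check.

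\begin{example}
Let $p\ge2$, $\Delta=2$, and $\epsilon=n^{-b}$, with $r$, $a\ge4$, and $b>0$ fixed. For large $n$,
\[
m^*=\max\left\{r+b,\ r-1+\frac{pb}{p-1}\right\}\log_qn+O_{r,a}(1),
\]
with a change of regime at $b=p-1$. The value in \eqref{eq:old} is about $pb\log_qn$. This is too small when $b$ is small, and too large by a factor approaching $p-1$ as $b$ grows. For uniform binary data and even $r$, BCH codes give zero leakage with about $\frac r2\log_2n$ key bits \cite{deng}. Two missing bits of entropy thus more than double the required key.
\end{example}

\begin{example}\label{ex:counter}
In its original parametrization, \cite[Thm.~1]{icc} states that if $m\ge n+p+\log_q(1/\epsilon_0)-H_p(X)+\max_\cR H_p(X_\cR)$, then with probability at least $1-1/a$ every $r$-subset leaks at most
\[
\frac p{p-1}\log_q\left(1+a\,2^{(2p-1)/p}\big(1+q^{-\max_\cR H_p(X_\cR)}\big)\epsilon_0^{1/p}\right).
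\]
Take $q=p=r=a=2$, $n=2^{18}$, $\epsilon_0=2^{-12}$, and $X$ uniform on $\{x:x_n=0\}$. Then $m=17$ is allowed, and the stated leakage is below $0.31$. However, every binary matrix with $17$ rows has two equal columns $i<j<n$. Hence $X_i+X_j=\tilde X_i+\tilde X_j$, and a full bit leaks for every $G$.
\end{example}

\begin{remark}
Theorem~\ref{thm:conv} concerns encodings of the form \eqref{eq:enc} and the worst admissible source. A particular source, or a nonlinear encoder, may need a shorter key. We have not optimized the constant $c$.
\end{remark}

\subsection{Leakage Proof of Theorem~\ref{thm:ach} for a Single Parity Check}\label{sec:single}

We first count the parity checks that are harmful on their own. Working in the space $W$ lets us treat all subsets together.

For a weight $g\ge0$, let $M(g)$ be the positive semidefinite operator on $W$ with quadratic form $u\mapsto\E[g|u|^2]$. If $g$ is a density, then $M(g)$ has trace $V$. The following lemma, proved in the Appendix, limits the eigenvalues that are far from $1$. It is a spectral analogue of the rank bounds for low-degree polynomials on large sets in \cite{ks,gghny}.

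\begin{lemma}\label{lem:gram}
Let $\sigma$ be a density, and let $\mu_1,\dots,\mu_V$ be the eigenvalues of $M(\sigma)$. Then
\[
\#\{i:\mu_i<1/2\}+\sum_{i:\mu_i>2}\mu_i\le240q^2\,\frac rn\,V\,\big(2+\E[\sigma\ln\sigma]\big).
\]
\end{lemma}

\begin{lemma}\label{lem:exposed}
For an admissible density $\rho$, the set $\cE=\{h:\beta(h;\rho,W)>36\epsilon\}$ has size at most $s\,q^{\Delta+O(1)}V\Gamma$.
\end{lemma}

\begin{proof}
Write $\rho=g_1+g_2+g_3$, where $g_1=\rho_{\sqrt\epsilon}$, $g_2=\rho_\epsilon-\rho_{\sqrt\epsilon}$, and $g_3=\rho-\rho_\epsilon$. By \eqref{eq:trunc}, $\E g_2\le\sqrt\epsilon$ and $\E g_3\le\epsilon$. Also $g_2\le\rho_\epsilon\le\lambda:=q^\Delta\epsilon^{1-s}$.

Let $W_1$ be spanned by the eigenvectors of $M(\rho)$ with eigenvalue below $1/2$, and let $W_0$ be spanned by the others. Lemma~\ref{lem:gram}, \eqref{eq:trunc}, and the trivial bound $\dim W_1\le V$ give
\[
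\dim W_1\le q^{O(1)}\theta V.
\]
Next, $\sigma=1+(g_2-\E g_2)/\sqrt\epsilon$ is a density with $g_2\le\sqrt\epsilon\,\sigma$ and $\sigma\le2q^\Delta\epsilon^{-s}$. Since $\sqrt\epsilon\ln(1/\epsilon)\le1$, we have $\sqrt\epsilon\,(2+\E[\sigma\ln\sigma])\le3+s+\Delta\ln q$. Let $(\psi_i)$ be an orthonormal eigenbasis of $M(\sigma)$, with eigenvalues $\mu_i$. Lemma~\ref{lem:gram} and $\sum_i\mu_i=V$ give
\[
\sqrt\epsilon\sum_{\mu_i>2}\mu_i\le s\,q^{O(1)}\theta V.
\]
Define
\[
T_1(h)=\beta(h;\rho_\epsilon,W_1),\qquad
T_2(h)=\sum_{e\in B}|\E[g_1\chi_h\bar\chi_e]|^2,\qquad
T_3(h)=\sum_{\mu_i>2}|\E[g_2\chi_h\bar\psi_i]|^2.
\]
By \eqref{eq:parseval} and Parseval's identity,
\[
\sum_hT_1(h)\le\lambda\dim W_1,\qquad
\sum_hT_2(h)=V\|g_1\|_2^2,\qquad
\sum_hT_3(h)=\sum_{\mu_i>2}\E[g_2^2|\psi_i|^2]\le\lambda\sqrt\epsilon\sum_{\mu_i>2}\mu_i.
\]
Here $\lambda/\epsilon=q^\Delta\epsilon^{-s}$, and $\|g_1\|_2^2/\epsilon\le q^\Delta\epsilon^{-\max\{1,s/2\}}$ by \eqref{eq:trunc}. Thus at most $s\,q^{\Delta+O(1)}V\Gamma$ vectors $h$ have $T_1(h)+T_2(h)+T_3(h)>\epsilon$. It remains to show that every other $h$ lies outside $\cE$.

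Let $u\in W$ satisfy $\E[\rho|u|^2]\le1$, and write $u=u_0+u_1$ with $u_j\in W_j$. These components are also orthogonal in $L^2(\rho)$, so $\E[\rho|u_1|^2]\le1$ and $\|u_0\|_2^2\le2$. Write $u_0=u'+u''$, where $u''$ is the projection of $u_0$ onto $\spn\{\psi_i:\mu_i>2\}$. Then $\E[g_2|u'|^2]\le\sqrt\epsilon\,\E[\sigma|u'|^2]\le4\sqrt\epsilon$. Applying Cauchy--Schwarz to each term,
\begin{align*}
|\E[\rho\chi_h\bar u]|
&\le|\E[g_3\chi_h\bar u]|+|\E[\rho_\epsilon\chi_h\bar u_1]|+|\E[g_1\chi_h\bar u_0]|+|\E[g_2\chi_h\overline{u'}]|+|\E[g_2\chi_h\overline{u''}]|\\
&\le\sqrt\epsilon+\sqrt{T_1(h)}+\sqrt{2T_2(h)}+2\sqrt\epsilon+\sqrt{2T_3(h)}\\
&\le(3+\sqrt5)\sqrt\epsilon<6\sqrt\epsilon.\qedhere
\end{align*}
\end{proof}

\subsection{Leakage Proof of Theorem~\ref{thm:ach} Under Mutual Information}\label{sec:mi}

We now pass from one parity check to all of $C^\perp$. The first step bounds the contribution of the large values of $\rho$.

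\begin{lemma}\label{lem:tail}
Let $X$ be admissible, $G$ uniform, and $0<w\le1$. Let $\cF\subseteq\binom{[n]}r$, let $U=\sum_{\cR\in\cF}W_\cR$, and let $\kappa\ge aq^{\Delta-m}w^{-s}\dim U$.
\begin{enumerate}
\item[(i)] With probability at least $1-1/a$, every $\cR\in\cF$ satisfies
\[
I(X_\cR;\tilde X)\ln2\le Z(\rho_w,W_\cR)+w\big(2\ln(1+\kappa)+6s\big).
\]
\item[(ii)] If $\kappa\le1$, then with probability at least $1-2/a$, every $\cR\in\cF$ satisfies $I(X_\cR;\tilde X)\ln2\le9sw$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge0$, let $w_j=2^{-j}w$ and $g_j=\rho_{w_{j+1}}-\rho_{w_j}$. Then $\rho=\rho_w+\sum_jg_j$ with disjoint supports, and $\E g_j\le w_j$. By \eqref{eq:parseval} and \eqref{eq:indep},
\[
\E_GZ(g_j,U)\le q^{\Delta-m}w_{j+1}^{1-s}\dim U\le\kappa w\,2^{(j+1)(s-1)}/a.
\]
By Markov's inequality, outside an event of probability $\sum_j2^{-j-1}/a=1/a$, all $j$ satisfy $Z(g_j,U)\le\kappa w2^{(j+1)s}\le\kappa w_j2^{2s(j+1)}$.

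Apply Lemma~\ref{lem:layers} to the nonzero pieces. The function $y\mapsto y\ln(1+Z/y)$ is nondecreasing and at most $Z$. Hence $\rho_w$ contributes at most $Z(\rho_w,W_\cR)$, and the other pieces contribute at most
\[
\sum_{j\ge0}2^{-j}w\big(\ln(1+\kappa)+2s(j+1)\ln2\big)\le w\big(2\ln(1+\kappa)+6s\big).
\]
This proves (i). For (ii), we have $\E_GZ(\rho_w,U)\le\kappa w/a$, so $Z(\rho_w,U)\le w$ with probability at least $1-1/a$. Finally, $1+2\ln2+6s\le9s$.
\end{proof}

We show that, for absolute constants $c_1$ and $c_2$,
\begin{equation}\label{eq:goal}
m\ge m_0+c_1s\quad\Longrightarrow\quad\Pr\left[\cL(G,X)>q^{c_2s}\epsilon\right]\le5/a.
\end{equation}
Theorem~\ref{thm:ach} follows by using $5a$ and $q^{-c_2s}\epsilon$ in place of $a$ and $\epsilon$, which increases $m_0$ by at most $3+c_2s^2$.

Put $\xi=q^{m_0-m}\le q^{-c_1s}$, with $c_1$ sufficiently large, and $t=n/r$. Then
\[
aq^{\Delta-m}V=\xi/\Gamma,\qquad\theta\ge1/t,\qquad\Gamma\ge\epsilon^{-s}/t.
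\]
If $t<256$, then \eqref{eq:goal} follows from Lemma~\ref{lem:tail}(ii), applied to all $r$-sets with $w=\epsilon$ and $\kappa=\xi t\le1$.

Assume $t\ge256$, and let $k=\max\{4,\lceil s\rceil\}$. We choose $w\le\epsilon$ and a family $\cF$ such that, with $\kappa=\xi w^{-s}/\Gamma$:
\begin{enumerate}
\item[(P1)] $w\ln(1+\kappa)=O(s^2\epsilon)$;
\item[(P2)] every $\cR\in\cF$ satisfies $\nu_\cR:=q^{-m}\sum_h\beta(h;\rho_w,W_\cR)\le\frac\epsilon a\binom nr^{-1/k}$;
\item[(P3)] with probability at least $1-2/a$, all $r$-sets outside $\cF$ leak $O(s\epsilon)$.
\end{enumerate}

\emph{The case $r\ge2$.} Let $\cF$ contain all $r$-sets, so that (P3) is vacuous, and let $w=\epsilon t^{-1/(4s)}$. Then $\kappa\le t^{5/4}$, and (P1) follows from $t^{-1/(4s)}\ln t\le4s$. By \eqref{eq:parseval} and $V\ge\binom nr(q/2)^r$,
\[
\nu_\cR\le q^{r+\Delta-m}w^{1-s}=\frac{w\kappa q^r}{aV}\le\frac\epsilon a\cdot\frac{2^rt^{5/4}}{\binom nr}.
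\]
Since $2^rt^{5/4}\le t^{r/8}t^{5r/8}\le\binom nr^{3/4}$ and $k\ge4$, (P2) holds.

\emph{The case $r=1$.} Let $w=\epsilon^{1+1/(2s)}/q$. Then $\kappa\le w^{-s}$, so $w\ln(1+\kappa)\le2sw\ln(1/w)=O(s^2\epsilon)$, which is (P1).

Let $\cF$ consist of the sets $\{i\}$ with $\Pr[X_i=z]\ge1/(2q)$ for all $z$. For $\cR\in\cF$ we have $\Pi_\cR\rho_w\ge1/2-qw\ge1/4$. By \eqref{eq:betaR}, \eqref{eq:trunc}, and $V\ge n$,
\[
\nu_\cR\le4q^{-m}\sum_h\|\Pi_\cR(\rho_w\chi_h)\|_2^2=4q^{1-m}\|\rho_w\|_2^2\le\frac{4q\xi\,w^{-\max\{0,s-2\}}}{an\Gamma}.
\]
For $s\le2$, (P2) follows from $\Gamma\ge1/\epsilon$. For $s>2$, we have $w^{2-s}\le q^s\epsilon^{3/2-s}$ and, since $k\ge s$,
\[
\Gamma\ge(\epsilon^{-s/2})^{1/k}(\epsilon^{-s}/n)^{1-1/k}\ge n^{1/k-1}\epsilon^{1/2-s}.
\]
Thus $\nu_\cR\le4q^{s+1}\xi\epsilon/(an^{1/k})$, which again gives (P2).

By Pinsker's inequality, each coordinate outside $\cF$ has KL-divergence at least $1/(2q^2)$ nats from uniform. By subadditivity of entropy and \eqref{eq:trunc}, these divergences sum to at most $\Delta\ln q$. Hence there are at most $\min\{n,2q^2\Delta\ln q\}\le2q^3\theta n$ such coordinates, and the sum of their spaces has dimension at most $2q^4\theta V$. Lemma~\ref{lem:tail}(ii) applies to them with $\epsilon$ in place of $w$ and $2q^4\xi\le1$ in place of $\kappa$. This gives (P3).

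\emph{Completing the proof.} By Lemma~\ref{lem:exposed} and \eqref{eq:indep}, the probability that $C^\perp$ contains a nonzero element of $\cE$ is at most $s\,q^{O(1)}\xi/a\le1/a$.

Fix $\cR\in\cF$ and write $b(h)=\beta(h;\rho_w,W_\cR)$. Let $u$ be the projection of $\chi_h$ onto $W_\cR$ in $L^2(\rho_w)$. Since $|u|\le1$,
\[
1-\beta(h;\rho,W)\le\E[\rho|\chi_h-u|^2]\le\E\rho_w-b(h)+4(1-\E\rho_w).
\]
Therefore $b(h)\le\beta(h;\rho,W)+3w\le39\epsilon$ for all $h\notin\cE$.

We bound the sum of these small terms by counting linearly independent tuples, a device that goes back to \cite{zp} and is also used in \cite{pb}. Let $A=C^\perp\setminus(\cE\cup\{0\})$, and let $Y$ be the sum of $b(h_1)\cdots b(h_k)$ over all linearly independent ordered $k$-tuples in $A$. By \eqref{eq:indep}, $\E_GY\le\nu_\cR^k$.

Suppose that $\sum_{h\in A}b(h)\ge39\epsilon q^k$. The elements of $A$ in the span of fewer than $k$ vectors have total weight at most $39\epsilon q^{k-1}$, so those outside it have total weight at least $39\epsilon$. Choosing $h_1,\dots,h_k$ in turn gives $Y\ge(39\epsilon)^k$. By Markov's inequality and (P2),
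\[
\Pr\Big[\sum_{h\in A}b(h)\ge39\epsilon q^k\Big]\le\Big(\frac{\nu_\cR}{39\epsilon}\Big)^k\le\frac1{a\binom nr}.
\]
Thus, with probability at least $1-2/a$, we have $Z(\rho_w,W_\cR)\le39\epsilon q^k$ for all $\cR\in\cF$. Combining this with Lemma~\ref{lem:tail}(i), (P1), and (P3) gives $\cL(G,X)=O((q^k+s^2)\epsilon)$ with probability at least $1-5/a$. This proves \eqref{eq:goal} and Theorem~\ref{thm:ach}.\hfill$\square$

\subsection{Converse Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Fix an $(\epsilon,a)$-ICC ensemble with $a\ge4$ and $m\le n-11$. We first show that its codes must spread the low-weight vectors over many syndromes. A randomly oriented source then tends to meet one of those syndromes.

Let $\cB\subseteq B\setminus\{0\}$ be nonempty. For each $e\in\cB$, fix a standard basis vector $\iota(e)$ at a position in the support of $e$. A tuple $(v_0,\dots,v_k)$ with span $\Lambda$ \emph{hits} $G$ if it is linearly independent and there are $e\in\cB$ and $v\in v_0+\spn(v_1,\dots,v_k)$ such that
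\begin{equation}\label{eq:hit}
Gv=Ge,\qquad e\notin\Lambda,\qquad\iota(e)\notin\Lambda.
\end{equation}

\begin{lemma}\label{lem:hit}
Let $k_0\ge0$ be an integer. Suppose that for every linearly independent tuple $(v_0,\dots,v_k)$ with $k\le k_0$, there is an admissible $X$ such that $\cL(G,X)>\epsilon$ for all $G$ hit by that tuple. Then
\begin{equation}\label{eq:lb}
q^m\ge aq^{k_0}|\cB|/(32q).
\end{equation}
\end{lemma}

\begin{proof}
Call $e\in\cB$ \emph{confusable} if $Ge=Ge'$ for some $e'\in\cB\setminus\spn(e)$. The source uniform on $\{x:\langle e,x\rangle=0\}$ is admissible. If $e$ is confusable, this source leaks at least one bit, because $\langle e',X\rangle=\langle e'-e,\tilde X\rangle$ is uniform. So each $e$ is confusable with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ at most half of $\cB$ is confusable. In that case $\cB$ has at least $|\cB|/(2q)$ distinct syndromes.

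Fix such a $G$, and choose one representative $e\in\cB$ for each of these syndromes. Let $\Omega$ be the disjoint union of the sets
\[
(e+\ker G)\setminus\big(\spn(e)\cup\spn(\iota(e))\big).
\]
Each has at least $q^{n-m}-2q\ge q^{n-m}/2$ elements.

Let $k=\min\{k_0,n-6\}$, and draw $v_0,\dots,v_k$ independently and uniformly. The $q^k$ vectors $v_0+\sum_{i=1}^kz_iv_i$, for $z\in\F_q^k$, are uniform and pairwise independent. So the number $Y$ of indices $z$ whose vector lies in $\Omega$ has mean
\[
\mu\ge\mu_0:=q^{k-m}|\cB|/(4q)
\]
and second moment at most $\mu+\mu^2$.

Condition on one of these vectors being $v\in\Omega$, with representative $e$. Then $v_1,\dots,v_k$ are still independent and uniform. Each of the tuples $(v,e,v_1,\dots,v_k)$ and $(v,\iota(e),v_1,\dots,v_k)$ is linearly dependent with probability at most $\sum_{i=1}^kq^{i+1-n}\le1/16$. If both are independent, then $v$ witnesses a hit. Hence the number $Y'\le Y$ of indices with this property has mean at least $7\mu/8$, and by Cauchy--Schwarz,
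\[
\Pr[Y'>0]\ge\frac{(7\mu/8)^2}{\mu+\mu^2}\ge\frac34\cdot\frac{\mu_0}{1+\mu_0}.
\]
By hypothesis, each fixed tuple hits a random $G$ with probability at most $1/a$. Averaging over tuples gives $\frac38\cdot\frac{\mu_0}{1+\mu_0}\le\frac1a\le\frac14$, so $\mu_0\le8/a$. That is, $q^{k-m}|\cB|\le32q/a\le q^4$. Thus $k\le m+4<n-6$, so $k=k_0$, and \eqref{eq:lb} follows.
\end{proof}

We apply Lemma~\ref{lem:hit} to three families of sources. In each case $e$ and $v$ are as in \eqref{eq:hit}, and $\cR$ is an $r$-set containing the support of $e$.

Since $v-e\in C^\perp$, we have $\chi_e(X)\chi_{v-e}(\tilde X)=\chi_v(X)$. If $\E_X\chi_e(X)=0$, the joint law of $(X_\cR,\tilde X)$ is therefore at $\ell_1$-distance at least $|\E_X\chi_v(X)|$ from the product of its marginals. By Pinsker's inequality,
\begin{equation}\label{eq:cov}
\E_X\chi_e(X)=0\ \text{ and }\ |\E_X\chi_v(X)|^2\ge2\epsilon\quad\Longrightarrow\quad\cL(G,X)\ge\epsilon/\ln2>\epsilon.
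\end{equation}

\emph{Quadratic sources.} Take $\cB=B\setminus\{0\}$, $\ell=\lfloor\frac12\log_q\frac1{2\epsilon}\rfloor$, and $k_0=2\ell+\lfloor\Delta\rfloor-1$. Given a tuple with $k\le k_0$, let $j=\min\{\ell,\lfloor k/2\rfloor\}$ and $y_i=\langle v_i,x\rangle$. Let $X$ be uniform on the set defined by
\[
y_0=\sum_{i=1}^jy_{2i-1}y_{2i},\qquad y_{2j+1}=\dots=y_k=0.
\]
This set has $q^{n-1-(k-2j)}\ge q^{n-\Delta}$ elements, so $X$ is admissible. It is invariant under translation by $\Lambda^\perp$, so $\E_X\chi_e(X)=0$ for $e\notin\Lambda$.

The variables $y_1,\dots,y_{2j}$ are independent and uniform under $X$. For any $z,z'\in\F_q$, the average of $\omega(yy'+zy+z'y')$ over $y,y'$ has modulus $1/q$. Hence $|\E_X\chi_v(X)|^2=q^{-2j}\ge2\epsilon$. By \eqref{eq:cov} and Lemma~\ref{lem:hit},
\begin{equation}\label{eq:lb1}
q^m\ge aq^{\Delta-O(1)}V/\epsilon.
\end{equation}
The same application gives $q^m\ge a(V-1)/(32q)$. Thus \eqref{eq:lb} also holds for every $\cB$ whenever $k_0$ is negative.

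\emph{Mixtures.} The other two families share a form. Let $\mathcal J\subseteq[n]$ with $|\mathcal J|\le\Delta-1$, and let $0<w\le1$. With probability $1-w$, draw $X$ uniformly from $\{x:x_{\mathcal J}=0\}$. With probability $w$, draw it uniformly from $\Lambda^\perp$. By the triangle inequality,
\[
\|\rho\|_p\le q^{(\Delta-1)/s}+wq^{(k+1)/s}.
\]
Since $1-q^{-1/s}\ge1/(2s)$, this source is admissible whenever
\begin{equation}\label{eq:k0}
k\le k_0:=\Big\lfloor\Delta+s\log_q\frac1{2sw}\Big\rfloor-1.
\end{equation}
Note that $q^{k_0}\ge q^{\Delta-2}(2sw)^{-s}$.

First take $\mathcal J=\emptyset$, $w=\sqrt{2\epsilon}$, and $\cB=B\setminus\{0\}$. Then $\E_X\chi_e(X)=0$ and $\E_X\chi_v(X)=w$. By \eqref{eq:cov}, \eqref{eq:lb}, and \eqref{eq:k0},
\begin{equation}\label{eq:lb2}
q^m\ge aq^{\Delta-O(s^2)}V\epsilon^{-s/2}.
\end{equation}

Next take $|\mathcal J|=\lfloor\Delta\rfloor-1\ge\Delta/3$ and $w=8\epsilon$. Let $\cB$ consist of the vectors of $B$ whose support meets $\mathcal J$, and choose the position $i$ of $\iota(e)$ in $\mathcal J$. Consider the event
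\[
X_i\ne0\quad\text{and}\quad\langle e,X\rangle\ne0,
\]
which depends only on $X_\cR$. By \eqref{eq:hit}, neither functional vanishes on $\Lambda^\perp$. So the event has probability at least $w(1-1/q)^2\ge2\epsilon$.

On this event $X\in\Lambda^\perp$, so the observable $Q=\langle v-e,\tilde X\rangle$ equals the nonzero value $-\langle e,X\rangle$. In each component of the mixture, $Q$ is either uniform or identically zero. Each nonzero value of $Q$ therefore has unconditional probability at most $1/q$. It follows that, for every value of $X_\cR$ in the event, the conditional law of $Q$ has divergence at least one bit from its unconditional law. Hence $I(X_\cR;\tilde X)\ge I(X_\cR;Q)\ge2\epsilon$.

It remains to count $\cB$. For $j<r/2$, there are at least as many vectors of weight $r-j$ as of weight $j$. So at least half of $B$ has weight at least $r/2$. A uniform vector of any such weight avoids $\mathcal J$ with probability at most $(1-|\mathcal J|/n)^{r/2}\le\exp(-\theta/6)$. Thus $|\cB|\ge\frac12(1-\exp(-\theta/6))V\ge\theta V/14$. By \eqref{eq:lb} and \eqref{eq:k0},
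\begin{equation}\label{eq:lb3}
q^m\ge aq^{\Delta-O(s^2)}V\theta\epsilon^{-s}.
\end{equation}
Together, \eqref{eq:lb1}, \eqref{eq:lb2}, and \eqref{eq:lb3} give $m\ge m_0-O(s^2)$. This proves Theorem~\ref{thm:conv}.\hfill$\square$

\appendices
\section{Proof of the Eigenvalue Inequality}

In this appendix, we derive Lemma~\ref{lem:gram} from a determinant bound. We display the dependence on the length and the radius by writing $B_{n,r}$, $V_{n,r}$, and $M_{n,r}$, for all integers $n,r\ge0$. Let $N_{n,r}$ be the number of $e\in B_{n,r}$ with $e_1\ne0$, where $N_{0,r}=0$. For $n,r\ge1$, symmetry among the coordinates gives
\begin{equation}\label{eq:N}
N_{n,r}=(q-1)V_{n-1,r-1}\le\frac rnV_{n,r},\qquad N_{n-1,r}+(q-1)N_{n-1,r-1}\le N_{n,r}.
\end{equation}
For a function $\gamma\ge1$ on $\F_q^n$, put
\[
\Phi(\gamma)=\E[\gamma\ln\gamma]\ge0,\qquad L_{n,r}(\gamma)=V_{n,r}\ln\E\gamma-\ln\det M_{n,r}(\gamma).
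\]
We claim that
\begin{equation}\label{eq:det}
L_{n,r}(\gamma)\le8q^2N_{n,r}\Phi(\gamma).
\end{equation}
If $n=0$ or $r=0$, both sides vanish. Otherwise we use induction on $n$.

Write $x=(x',z)$ with $z\in\F_q$, and list $\F_q$ as $b_0=0,b_1,\dots,b_{q-1}$. For $0\le j<q$, define
\[
\gamma_j(x')=\min_{\alpha_0,\dots,\alpha_{j-1}\in\mathbb C}\ \E_z\Big[\gamma(x',z)\Big|\omega(b_jz)-\sum_{i<j}\alpha_i\omega(b_iz)\Big|^2\Big].
\]
These are the squared Gram--Schmidt lengths of the characters of $\F_q$ under the weight $\gamma(x',\cdot)$. The characters have modulus $1$ and form an orthonormal basis under the uniform weight. Hence
\[
1\le\gamma_j\le\gamma_0=\E_z\gamma,\qquad\prod_j\gamma_j(x')=\prod_z\gamma(x',z).
\]

We first compare $\gamma_j$ with $\gamma_0$. Fix $x'$, let $y_z=\gamma(x',z)/\gamma_0(x')$, and let $\Sigma=\sum_z(y_z-1)^2$. Then $1-\prod_zy_z\le4\Sigma$. This is trivial if $\Sigma>1/4$. Otherwise all $y_z\ge1/2$, so $\ln y_z\ge(y_z-1)-(y_z-1)^2$, and $\sum_z(y_z-1)=0$ gives $\prod_zy_z\ge\exp(-\Sigma)\ge1-\Sigma$. By Pinsker's inequality,
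\[
1-\frac{\gamma_j}{\gamma_0}\le1-\prod_zy_z\le4q^2\big(\E_z|y_z-1|\big)^2\le8q^2\,\E_z[y_z\ln y_z].
\]
Multiply by $\gamma_0$ and average over $x'$. Since $\E\gamma_j\ge1$, we obtain
\begin{equation}\label{eq:drop}
\ln\frac{\E\gamma_0}{\E\gamma_j}\le\E[\gamma_0-\gamma_j]\le8q^2\big(\Phi(\gamma)-\Phi(\gamma_0)\big).
\end{equation}

Next, partition $B_{n,r}$ by the last coordinate. Block $j$ is $B_{n-1,r_j}\times\{b_j\}$, where $r_0=r$ and $r_j=r-1$ for $j\ge1$. The determinant of $M_{n,r}(\gamma)$ is the product of the determinants of the successive Schur complements of these blocks. The $j$-th Schur complement is the quadratic form
\[
u\longmapsto\min_{u_0,\dots,u_{j-1}}\E\Big[\gamma(x',z)\Big|u(x')\omega(b_jz)-\sum_{i<j}u_i(x')\omega(b_iz)\Big|^2\Big],
\]
where $u_i$ ranges over the span of the characters indexed by $B_{n-1,r_i}$. Minimizing separately at each $x'$ shows that this form is at least $\E[\gamma_j|u|^2]$. Therefore
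\[
\det M_{n,r}(\gamma)\ge\prod_j\det M_{n-1,r_j}(\gamma_j).
\]
We also have $\Phi(\gamma_j)\le\Phi(\gamma_0)$, because $y\ln y$ increases on $[1,\infty)$. The induction hypothesis, \eqref{eq:N}, and \eqref{eq:drop} now give
\begin{align*}
L_{n,r}(\gamma)&\le\sum_jL_{n-1,r_j}(\gamma_j)+V_{n-1,r-1}\sum_{j\ge1}\ln\frac{\E\gamma_0}{\E\gamma_j}\\
&\le8q^2N_{n,r}\Phi(\gamma_0)+8q^2N_{n,r}\big(\Phi(\gamma)-\Phi(\gamma_0)\big),
\end{align*}
which is \eqref{eq:det}.

Finally, take $\gamma=1+\sigma$. Convexity of $y\ln y$ gives $\Phi(\gamma)\le2\ln2+\E[\sigma\ln\sigma]$. The eigenvalues of $M(\gamma)$ are $1+\mu_i$, and $\sum_i\mu_i=V$, so
\[
L_{n,r}(\gamma)=\sum_i\varphi(\mu_i),\qquad\varphi(\mu)=\frac{\mu-1}2-\ln\frac{1+\mu}2.
\]
The function $\varphi$ is convex and nonnegative, with $\varphi(1)=0$. For $\mu\le1/2$, we have $\varphi(\mu)\ge\varphi(1/2)>1/30$. For $\mu\ge2$, we have $\varphi(\mu)\ge\varphi(2)(\mu-1)\ge\mu/30$. Together with \eqref{eq:N} and \eqref{eq:det}, these bounds prove Lemma~\ref{lem:gram}.\hfill$\square$

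\end{document}
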